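# Approaching efficient solutions of multiobjective linear programs by ball centers with asymptotically optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program with $p\geqslant2$ positive objective functions on a polytope with nonempty interior, together with a target vector. The ball center algorithm of Dehmiry and Yaghoobi guarantees an efficient limit only for special targets. We give a ball center algorithm whose criterion vector converges, for every target, to that of an efficient solution reaching the best target level. We then determine how close to efficiency and to that level one can get at a given tolerance. Let $\delta\leqslant1/(16p)$ be the tolerance divided by the radius of the starting ball. For deterministic methods that inspect the feasible set only through ball centers at this tolerance, the best worst-case relative error lies between $\max\{\delta,\sqrt{(p-2)\delta}\}$ and $\sqrt{(p-2)\delta}+(p+2)\delta$. The algorithm attaining this bound has a cost estimate exponential in $p$, but logarithmically many centers give an error of the same order. Matching bounds are also proved for deterministic separation oracle methods in high dimension.

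**Keywords:** Multiobjective linear programming, efficiency, ball center, target vector, error bound, oracle complexity.

**MSC(2020):** Primary: 90C29; Secondary: 90C05, 90C60.

## 1. Introduction

Multiobjective linear programming (MOLP) is a basic model for decisions with conflicting criteria [5]. Often the decision maker (DM) states target values and asks for one solution that follows them as far as possible. That solution should be efficient. A weak efficient solution is not enough, since one of its objectives may admit a large improvement at no cost to the others.

Steuer and Choo [16] obtained efficient solutions by adding a second phase, or a small augmentation term, to the Tchebycheff method. When the linear programs are solved exactly, two phases settle the problem. The matter is less clear at finite accuracy, because the second phase takes place on a set without interior.

Zhang et al. [17] showed that zero-respecting first-order methods cannot in general approximate the optimal value of such a second phase. They gave nearly optimal methods for a relaxed goal, which does not measure distance from efficiency. Abernethy et al. [1] showed that lexicographic max-min optimization over a convex set can be unstable. Hartman et al. [7] obtained approximation guarantees for it from a solver that keeps the constraints of earlier phases exactly, however thin the resulting set is. Papadimitriou and Yannakakis [12] and Büsing et al. [3] studied approximate domination, which does not force a computed point to be near a nondominated one. Bednarczuk [2] proved Hölder estimates for nondominated points under additional containment conditions.

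Centers of inscribed balls were used for convex programming by Elzinga and Moore [6] and for linear programming by Murty and Oskoorouchi [9]. Dehmiry and Yaghoobi [4] applied them to MOLP. They proved that the radii in their algorithm fall below any tolerance and that a center of radius zero is weak efficient [4, Theorems 5.5 and 5.2]. They obtained an efficient limit when the weighted target is a positive multiple of a nondominated point [4, Theorem 5.8]. Their argument bounds the number of iterations by a multiple of the inverse tolerance, and it gives no error bound for the output.

The present work keeps the assumptions of [4], namely positive objectives on a polytope with nonempty interior, and strengthens these results by modifying the algorithm. Errors are relative and cover both the shortfall from the best target level and the distance to a nondominated point (Definition 2.2). The relative tolerance is $\delta\leqslant1/(16p)$.

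- Algorithm 1 converges in the criterion space to a specified nondominated point for **every** target. It uses logarithmically many centers. Its error is at most $3\delta$ for $p=2$ and $\sqrt{(p-1)\delta}+4p\delta$ for $p\geqslant3$.
- Algorithm 2, whose cost estimate is exponential in $p$, has error at most $\sqrt{(p-2)\delta}+(p+2)\delta$. No deterministic method based on the same ball tests can guarantee less than $\max\{\delta,\sqrt{(p-2)\delta}\}$. Hence the best error is of order $\delta$ for two objectives, and is asymptotic to $\sqrt{(p-2)\delta}$ for each $p\geqslant3$.
- The same distinction holds for all deterministic separation oracle methods. Let $\kappa\geqslant40p$ be the ratio of given outer and inner radii, and let the number of variables be unrestricted. Error $\omega\leqslant1/4$ then costs $\Theta(\kappa^2/\omega^2)$ queries for $p=2$ and $\Theta(p^2\kappa^2/\omega^4)$ queries for $p\geqslant3$.

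To our knowledge these bounds are new. They require no Hoffman constant or growth condition. They concern limited resolution, and no faster way of solving a linear program exactly is claimed.

Section 2 fixes the problem and the error measure. Section 3 describes ball centers with a tolerance, and Section 4 presents the algorithms. The main results are proved in Section 5. Examples follow in Section 6, and Section 7 concludes.

## 2. Basic notions of multiobjective linear programming

For vectors, $y\geqq y'$ and $y>y'$ mean that the corresponding inequality holds in every component. We write $e_j$ for the $j$th coordinate vector, $\mathbf 1$ for the vector of ones, and $B(x,\rho)$ for a closed Euclidean ball. Consider

$$\max\ Cx=(C_{1.}x,\dots,C_{p.}x)^T\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n\mid Ax\leqq b\},\tag{2.1}$$

where $p\geqslant2$. As in [4], $\mathcal X$ is bounded, $int(\mathcal X)\neq\emptyset$, and $Cx>0$ on $\mathcal X$. Put $\mathcal Y=C(\mathcal X)$.

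**Definition 2.1.** ([5]) A point $\hat y\in\mathcal Y$ is *nondominated* if no other $y\in\mathcal Y$ satisfies $y\geqq\hat y$. A solution $\hat x\in\mathcal X$ is *efficient* if $C\hat x$ is nondominated, and *weak efficient* if no $y\in\mathcal Y$ satisfies $y>C\hat x$. The efficient set is denoted by $\mathcal X_E$.

The DM supplies a nonzero vector $t\geqq0$, whose components are the targets multiplied by their weights. For $y\geqq0$ define

$$\varphi(y)=\min_{j:\,t_j>0}\frac{y_j}{t_j},\qquad \psi(y)=(y_1\cdots y_p)^{1/p}.$$

Both functions are concave, nondecreasing and positively homogeneous. The best target level is $\theta^*=\max_{y\in\mathcal Y}\varphi(y)$.

**Definition 2.2.** Let $0\leqslant\eta<1$ and $\xi>0$. A point $x\in\mathcal X$ is an *$(\eta,\xi)$-solution* if

$$Cx\geqq(1-\eta)\theta^*t\qquad\text{and}\qquad Cx\leqq C\hat x\leqq(1+\xi)Cx\ \text{ for some }\hat x\in\mathcal X_E.$$

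It has *error at most $\omega$* if it is an $(\omega,\omega)$-solution.

Let $D=\{y\geqq0\mid y\leqq v\text{ for some }v\in\mathcal Y\}$. By compactness, every point of $D$ lies below a nondominated point. The gauge $\gamma(y)=\min\{\lambda\geqslant0\mid y\in\lambda D\}$, defined for $y\geqq0$, is convex, nondecreasing and positively homogeneous. Moreover, $D=\{y\geqq0\mid\gamma(y)\leqslant1\}$ and $\gamma(\theta^*t)=1$.

For a finite nonempty $V\subseteq\mathcal Y$, define $D_V$ and $\gamma_V$ in the same way, with $conv(V)$ in place of $\mathcal Y$. Then $\gamma\leqslant\gamma_V$. Since $D_V$ is a polytope of anti-blocking type with nonempty interior [15, Section 9.3], there is a finite set $\mathcal G_V$ of nonnegative vectors such that

$$\gamma_V(y)=\max_{g\in\mathcal G_V}g^Ty\qquad(y\geqq0).$$

## 3. Ball centers with a tolerance

A ball center of a convex set is the center of a largest ball contained in it. Suppose that $c$, $r>0$ and $R$ are given with

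$$B(c,r)\subseteq\mathcal X\subseteq B(c,R).$$

The natural choice of $c$ is a ball center of $\mathcal X$. For a tolerance $\epsilon>0$ put

$$\kappa=R/r,\qquad\delta=\epsilon/r,\qquad\sigma=\delta+\delta^2.$$

**Throughout, $\delta\leqslant1/(16p)$.** Positivity of $Cx$ on $B(c,r)$ gives $C_{j.}c\geqslant r\|C_{j.}\|_2$. Therefore

$$Cx\leqq(1+\kappa)Cc\qquad(x\in\mathcal X).\tag{3.1}$$

**Definition 3.1.** A *ball test* on a closed convex set $K\subseteq\mathbb R^n$ returns either a point of $\mathcal X\cap K$ or the answer *thin*. The latter is allowed only if $\mathcal X\cap K$ contains no ball of radius $\epsilon$. A *ball test method* receives $C,t,c,r,R,\epsilon$ and learns about $\mathcal X$ only through finitely many ball tests. Its guarantee must hold for all allowed answers.

An exact ball center computation is a ball test: return the center if the radius is at least $\epsilon$, and answer thin otherwise. The next lemma shows that a ball test plays the role of the gap problem of [12].

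**Lemma 3.2.** *For $x\in\mathcal X$, the set $B_x=(1-\delta)x+\delta B(c,r)$ is a ball of radius $\epsilon$ in $\mathcal X$, and $Cx'\geqq(1-\delta)Cx$ for all $x'\in B_x$. Consequently, if $U=U+\mathbb R^p_+$ is closed and convex and a test on $\{x\mid Cx\in U\}$ answers thin, then $(1-\delta)y\notin U$ for every $y\in\mathcal Y$.*

*Proof.* The first assertion follows from convexity of $\mathcal X$ and positivity of the objectives on $B(c,r)$. If $(1-\delta)Cx\in U$, then $C(B_x)\subseteq U$, so the answer thin is not allowed. □

### 3.1. Performing a ball test

For a polyhedron $K$, a ball center is found by one linear program [4, 9]. For a general $K$, ball centers of polytopes still suffice, as in [6]. Start with the polytope $\mathcal X$. While the radius is at least $\epsilon$ and the center is outside $K$, cut off the center by a half space containing $K$. The centers that are cut off are pairwise at least $\epsilon$ apart, so the process ends.

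Linear programs can also be avoided. The following lemma is the standard estimate for relaxation and subgradient steps (see [11, 13]).

**Lemma 3.3.** *Let $N>\kappa^2/\delta^2$, $x_0=c$, and $x_{k+1}=x_k+\epsilon d_k/\|d_k\|_2$ with $d_k\neq0$, for $0\leqslant k<N$. No ball of radius $\epsilon$ in $\mathcal X$ is contained in all the half spaces $\{x\mid d_k^T(x-x_k)\geqslant0\}$.*

*Proof.* The center $c'$ of such a ball would satisfy $d_k^T(c'-x_k)\geqslant\epsilon\|d_k\|_2$. Hence $\|x_{k+1}-c'\|_2^2\leqslant\|x_k-c'\|_2^2-\epsilon^2$ for every $k$. This is impossible, since $\|x_0-c'\|_2^2\leqslant R^2<N\epsilon^2$. □

Thus $N$ steps along inner normals of violated constraints also constitute a ball test.

## 4. Using ball centers to approach an efficient solution

Both algorithms use the following bisection. Its input is $f\in\{\varphi,\psi\}$, a vector $z\geqq0$, and a point $x\in\mathcal X$ with $Cx\geqq z$ and $f(Cx)\geqslant\delta f(Cc)$.

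**Procedure Raise$(f,z,x)$.**

- **Step 1.** Set $\alpha:=f(Cx)$ and $\beta:=(1+\kappa)f(Cc)$.
- **Step 2.** If $(1-\delta)\alpha\geqslant(1-\sigma)\beta$, return $x$.
- **Step 3.** Test $\{x'\mid Cx'\geqq z,\ f(Cx')\geqslant\sqrt{\alpha\beta}\}$. If a point is found, call it $x$ and set $\alpha:=\sqrt{\alpha\beta}$. Otherwise set $\beta:=\sqrt{\alpha\beta}$. Go to Step 2.

A *separation query* at a point either confirms that the point belongs to $\mathcal X$ or returns a violated inequality of $Ax\leqq b$.

**Lemma 4.1.** *Raise performs at most*

$$N_0=\left\lceil\log_2\left(\delta^{-2}\ln\frac{1+\kappa}{\delta}\right)\right\rceil$$

*ball tests. It returns $x\in\mathcal X$ with $Cx\geqq z$ and*

$$f(Cx)\geqslant(1-\sigma)f(y)\quad\text{for all }y\in\mathcal Y\text{ with }(1-\delta)y\geqq z.\tag{4.1}$$

*A point with these properties can also be found with $\lfloor\kappa^2/\delta^2\rfloor+1$ separation queries and no ball tests.*

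*Proof.* Fix $y$ as in (4.1). By (3.1) and Lemma 3.2, the inequalities $f(Cx)\geqslant\alpha$ and $(1-\delta)f(y)\leqslant\beta$ hold throughout. The stopping rule then gives (4.1). Each test halves $\ln(\beta/\alpha)$, which is initially at most $\ln((1+\kappa)/\delta)$. Since $\ln\frac{1-\delta}{1-\sigma}\geqslant\delta^2$, at most $N_0$ tests are made.

For the last assertion, take the steps of Lemma 3.3 with these directions:

- if $x_k$ violates row $i$ of $Ax\leqq b$, let $d_k=-A_{i.}^T$;
- if $x_k\in\mathcal X$ and $C_{j.}x_k<z_j$, let $d_k=C_{j.}^T$;
- otherwise record $x_k$ and let $d_k=C^Tg$, where $g\geqq0$ is a nonzero supergradient of $f$ at $Cx_k$.

In the last two cases $d_k\neq0$ because $Cc>0$. Write $y=Cx'$ with $x'\in\mathcal X$. If every recorded point had $f(Cx_k)<(1-\delta)f(y)$, then $B_{x'}$ would lie in all the half spaces of Lemma 3.3, which is impossible. So the best among the recorded points and the input point satisfies (4.1). □

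The first algorithm has two phases, as in [16]. Its second phase uses the product of Nash [10] on a set relaxed by an amount that depends on $p$ and $\delta$.

**Algorithm 1.**

**Input:** Problem (2.1) and $t,c,r,R,\epsilon$.

- **Step 1.** Set $x^0:=\text{Raise}(\varphi,0,c)$ and $\theta:=\varphi(Cx^0)$.
- **Step 2.** Set $\eta_1:=\delta$ if $p=2$, and $\eta_1:=\sqrt{(p-1)\delta}$ if $p\geqslant3$. Set $z:=(1-\eta_1)\theta t$.
- **Step 3.** Set $x:=\text{Raise}(\psi,z,(1-\delta)x^0+\delta c)$.

**Output:** $x$.

The input in Step 3 is admissible because $\eta_1\geqslant\delta$. By Lemma 4.1,

$$(1-\sigma)\theta^*\leqslant\theta\leqslant\theta^*.\tag{4.2}$$

The second algorithm builds an inner approximation $D_V$ of $D$ and works with its gauge, a device used in [14]. It depends on a parameter $\tau$ and a derived number $\eta_2$:

$$\tau\geqslant\frac{(p-1)\sigma}{1-\sigma},\qquad\eta_2=\sigma+\frac{(p-2)\sigma}{\tau}.\tag{4.3}$$

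For $y\geqq0$ write

$$y^{-j}=y-y_je_j,\qquad y^{+j}=y+\tau y_je_j,\qquad y^{+0}=y.$$

**Definition 4.2.** A vector $\ell\geqq0$ with $\gamma_V(\ell)=1$ is *protected in coordinate $j$* if

1. some $g\in\mathcal G_V$ has $g^T\ell=1$ and $g_j>0$, and
2. $\gamma_V(\ell^{-j})\leqslant(1-\sigma)\gamma_V(\ell^{+j})$.

Condition 1 says that the $j$th objective cannot be raised within $D_V$. Condition 2 says that this objective affects the gauge by more than the uncertainty of a ball test.

**Algorithm 2.**

**Input:** Problem (2.1), $t,c,r,R,\epsilon$, and $\tau$ as in (4.3).

- **Step 1.** Compute $x^0$ and $\theta$ as in Algorithm 1. Set $V:=\{Cc,Cx^0\}$.
- **Step 2.** Find $\ell\geqq(1-\eta_2)\theta t$ with $\gamma_V(\ell)=1$ that is protected in every coordinate.
- **Step 3.** For $j=0,1,\dots,p$, test $\{x\mid Cx\geqq z^j\}$, where
$$z^j=\frac{1-\delta}{1-\sigma}\cdot\frac{\ell^{+j}}{\gamma_V(\ell^{+j})}.$$
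As soon as a point $x$ is found, add $Cx$ to $V$ and go to Step 2.
- **Step 4.** If all answers are thin, write $\ell$ as a convex combination of $V$. Let $x$ be the same combination of the corresponding feasible points.

**Output:** $x$.

Steps 2 and 4 are shown to be possible in Section 5. Step 2 needs no access to $\mathcal X$. For each $j$, guess the vector $g$ in condition 1 and a member of $\mathcal G_V$ attaining $\gamma_V(\ell^{+j})$. All requirements then become linear in $\ell$, so finitely many linear systems have to be examined.

## 5. Main results

We begin by removing the condition on the target. The set $\mathcal F=\{y\in\mathcal Y\mid y\geqq\theta^*t\}$ is nonempty, compact and convex. Since $\ln\psi$ is strictly concave, $\psi$ has a unique maximizer $y^*$ on $\mathcal F$. It is nondominated, because a point dominating it would belong to $\mathcal F$ and have a larger product.

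**Theorem 5.1.** *Fix problem (2.1) and $t,c,r,R$. Let $x(\epsilon)$ be any output of Algorithm 1 with tolerance $\epsilon$. Then $Cx(\epsilon)\to y^*$ as $\epsilon\to0$. In particular, every limit point of $x(\epsilon)$ is efficient and attains the level $\theta^*$.*

*Proof.* We have $(1-\delta)y^*\geqq(1-\eta_1)\theta t=z$. Lemma 4.1 and (4.2) give

$$Cx(\epsilon)\geqq(1-\eta_1)(1-\sigma)\theta^*t,\qquad\psi(Cx(\epsilon))\geqslant(1-\sigma)\psi(y^*).\tag{5.1}$$

Both $\eta_1$ and $\sigma$ tend to zero. Hence each limit point of $Cx(\epsilon)$ maximizes $\psi$ on $\mathcal F$ and equals $y^*$. Compactness of $\mathcal Y$ completes the proof. □

**Remark 5.2.** If $t$ is a positive multiple of $C\hat x$ with $\hat x\in\mathcal X_E$, then $y^*\geqq\theta^*t\geqq C\hat x$, so $y^*=C\hat x$. If no other solution has this criterion vector, then $x(\epsilon)\to\hat x$. These are the two cases treated in [4, Theorem 5.8 and Corollary 5.9].

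The error bounds rest on the following observation.

**Lemma 5.3.** *Let $y>0$ and $\gamma(y)=1$. If $\hat y\in\mathcal Y$, $\hat y\geqq y$ and $\hat y_j>y_j$, then $\gamma(y^{-j})=1$.*

*Proof.* The function $s\mapsto\gamma(y^{-j}+se_j)$ is convex and nondecreasing for $s\geqslant0$. It equals $1$ at both $y_j$ and $\hat y_j$, so it is constant on $[0,\hat y_j]$. □

**Theorem 5.4.** *Algorithm 1 performs at most $2N_0$ ball tests. Its output has error at most $3\delta$ if $p=2$, and at most $\sqrt{(p-1)\delta}+4p\delta$ if $p\geqslant3$.*

*Proof.* The count follows from Lemma 4.1. Let $y=Cx$ be the criterion vector of the output. By (5.1), its relative shortfall from $\theta^*t$ is at most $\eta_1+\sigma$, which is within the stated bounds. It remains to find a nondominated point near $y$.

Let $p=2$. Then $y\geqq(1-\sigma)^2\theta^*t$, so $(1-\sigma)^2\leqslant\gamma(y)\leqslant1$. Put $y'=y/\gamma(y)$ and choose a nondominated $\hat y\geqq y'\geqq y$. We claim that $\hat y\leqq(1-\sigma)^{-2}y$. This is clear if $\hat y=y'$.

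Otherwise we may assume $\hat y_2>y_2'$. By Lemma 5.3, $\gamma(y_1'e_1)=1$, which means that $y_1'$ is the maximum of the first objective. Hence $\hat y_1=y_1'\geqslant\theta^*t_1$, and the claim holds in the first coordinate. If $\hat y_2<\theta^*t_2$, then $\hat y_2<(1-\sigma)^{-2}y_2$. If $\hat y_2\geqslant\theta^*t_2$, then $(1-\delta)\hat y\geqq z$, and (4.1) gives

$$y_1y_2\geqslant(1-\sigma)^2\hat y_1\hat y_2\geqslant(1-\sigma)^2y_1\hat y_2.$$

The claim follows. Finally, $(1-\sigma)^{-2}\leqslant1+3\delta$ for $\delta\leqslant1/32$.

Now let $p\geqslant3$, and let $\hat y\geqq y$ be any nondominated point. Put $\lambda=\delta/\eta_1$ and $y'=(1-\lambda)\hat y+\lambda y^*\in\mathcal Y$. Then

$$(1-\delta)y'\geqq(1-\delta)(1-\eta_1+\delta)\theta t\geqq z,$$

because $\eta_1\geqslant\delta$. Every coordinate satisfies $y'_j\geqslant(1-\lambda)\hat y_j$. Since $\varphi(\hat y)\leqslant\theta^*$, some coordinate satisfies $\hat y_j\leqslant\theta^*t_j\leqslant y_j^*$, and for it $y_j'\geqslant\hat y_j$. Using (4.1) and $(p-1)\lambda=\eta_1$, we obtain

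$$\prod_jy_j\geqslant(1-\sigma)^p(1-\lambda)^{p-1}\prod_j\hat y_j\geqslant(1-\nu)\prod_j\hat y_j,\qquad\nu=\eta_1+p\sigma.$$

All the ratios $\hat y_j/y_j$ are at least $1$. So each is at most $(1-\nu)^{-1}=1+\nu+\nu^2/(1-\nu)$. From $p\delta\leqslant1/16$ we get $p\sigma\leqslant1.1p\delta$ and $\nu\leqslant1.3\sqrt{p\delta}<1/3$. Therefore $(1-\nu)^{-1}\leqslant1+\eta_1+4p\delta$. □

To replace $p-1$ by $p-2$, we need the theorem of Knaster, Kuratowski and Mazurkiewicz.

**Theorem 5.5.** ([8]) *Let $K_1,\dots,K_p$ be closed subsets of $\Delta=\{u\geqq0\mid\mathbf 1^Tu=1\}$. If every $u\in\Delta$ belongs to some $K_j$ with $u_j>0$, then $\bigcap_jK_j\neq\emptyset$.*

**Lemma 5.6.** *Assume (4.3). For every finite nonempty $V\subseteq\mathcal Y$ and every $q\in D_V$, there is $\ell\geqq(1-\eta_2)q$ with $\gamma_V(\ell)=1$ that is protected in every coordinate.*

*Proof.* Put $\beta=\sigma/((1-\sigma)\tau)$. By (4.3),

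$$(p-1)\beta\leqslant1,\qquad1-\eta_2=(1-\sigma)\bigl(1-(p-2)\beta\bigr)>0.\tag{5.2}$$

For $u\in\Delta$ define

$$\ell(u)=(1-\eta_2)q+\frac{u}{\mu(u)},\qquad\mu(u)=\max_{g\in\mathcal G_V}\frac{g^Tu}{1-(1-\eta_2)g^Tq}.$$

The denominators in $\mu$ are at least $\eta_2>0$, and $\mu(u)>0$ because $D_V$ is bounded. Thus $\ell(u)$ is continuous in $u$, and $\gamma_V(\ell(u))=1$. Let $K_j$ be the set of $u$ for which $\ell(u)$ is protected in coordinate $j$. It is closed, since $\mathcal G_V$ is finite. It suffices to verify the hypothesis of Theorem 5.5.

Fix $u$, and put $\ell=\ell(u)$ and $S=\{j\mid u_j>0\}$. Suppose that $\ell$ is protected in no coordinate of $S$. Choose $i\in S$ maximizing $\gamma_V(\ell^{-i})$, and call this maximum $m$. Choose $g\in\mathcal G_V$ with $g^T\ell^{-i}=m$. Note that $m\leqslant g^T\ell\leqslant1$. We claim that, for every $j\in S$,

$$m>1-\sigma\qquad\text{and}\qquad g_j\ell_j<\beta m.\tag{5.3}$$

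If condition 1 fails for $j$, every member of $\mathcal G_V$ active at $\ell$ has $j$th component zero. Then $\gamma_V(\ell^{-j})=1$, so $m=1$. It follows that $g$ is active at $\ell$ and $g_j=0$, which gives (5.3). If condition 2 fails for $j$, then

$$m\geqslant\gamma_V(\ell^{-j})>(1-\sigma)\gamma_V(\ell^{+j})\geqslant(1-\sigma)\max\{1,\ m+\tau g_j\ell_j\},$$

which again gives (5.3).

Since $\ell_j=(1-\eta_2)q_j$ outside $S$, we have

$$m=\sum_{j\in S\setminus\{i\}}g_j\ell_j+(1-\eta_2)\sum_{j\notin S}g_jq_j.$$

If $|S|=p$, this yields $m<(p-1)\beta m\leqslant m$, a contradiction. If $|S|\leqslant p-1$, the first sum has at most $p-2$ terms and the second is at most $g^Tq\leqslant1$. Hence $m\leqslant(p-2)\beta m+1-\eta_2$. By (5.2), $m\leqslant1-\sigma$, contrary to (5.3). □

**Theorem 5.7.** *Assume (4.3). Algorithm 2 executes Step 2 at most $(1+(1+\kappa)\delta^{-2})^p$ times. Its output is an $(\eta,\xi)$-solution with*

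$$\eta=1-(1-\sigma)(1-\eta_2)\leqslant2\sigma+\frac{(p-2)\sigma}{\tau},\qquad\xi=\frac{\tau+\sigma}{1-\sigma}.$$

*Proof.* Since $\theta t\leqq Cx^0$, Lemma 5.6 applies with $q=\theta t$. So Step 2 is always possible.

Consider the norm $|y|=\max_j|y_j|/(C_{j.}c)$. A vector $y$ found in Step 3 has $\gamma_V(y)\geqslant\frac{1-\delta}{1-\sigma}\geqslant1+\delta^2$, where $V$ is the set before $y$ is added. For $v\in V$ we have $y\leqq v+|y-v|\,Cc$, and hence $\gamma_V(y)\leqslant1+|y-v|$. Thus $Cc$ and the added vectors are pairwise at distance at least $\delta^2$. By (3.1) they lie in a cube of side $1+\kappa$ in this norm, which proves the count.

Let $\ell$ be the last vector found in Step 2. There is $v\in conv(V)$ with $v\geqq\ell$. For each $j$, the vector $g$ in condition 1 satisfies $g^Tv\leqslant1=g^T\ell$, which forces $v_j=\ell_j$. So $\ell\in conv(V)$, Step 4 is possible, and $Cx=\ell>0$. The value of $\eta$ follows from Step 2 and (4.2).

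All the final tests answered thin. By Lemma 3.2, $z^j/(1-\delta)\notin D$, that is,

$$\gamma(\ell^{+j})>(1-\sigma)\gamma_V(\ell^{+j}),\qquad j=0,1,\dots,p.$$

For $j=0$ this gives $1-\sigma<\gamma(\ell)\leqslant1$. For $j\geqslant1$, together with condition 2, it gives

$$\gamma(\ell^{+j})>\gamma_V(\ell^{-j})\geqslant\gamma(\ell^{-j}).\tag{5.4}$$

Put $y=\ell/\gamma(\ell)$ and choose a nondominated $\hat y\geqq y$. If $\hat y_j\geqslant(1+\tau)y_j$ for some $j$, then $\gamma(y^{+j})\leqslant1=\gamma(y^{-j})$ by Lemma 5.3. This contradicts (5.4). Hence $\ell\leqq\hat y\leqq\frac{1+\tau}{1-\sigma}\ell$. □

We next show that the coefficient $p-2$ cannot be reduced. Let $0<s<1$ and $0<\zeta\leqslant1/(2p)$. Put $t=(1,\zeta,\dots,\zeta)^T$ and $h_i(y)=\sum_{j\neq i}y_j$ for $i=2,\dots,p$. Define

$$\begin{aligned}\mathcal Y_1&=\{y\geqq\zeta\mathbf 1\mid\mathbf 1^Ty\leqslant2,\ h_i(y)\leqslant1\ (i=2,\dots,p)\},\\ \mathcal Y_a&=\{y\in\mathcal Y_1\mid h_a(y)\leqslant1-s\},\qquad a=2,\dots,p.\end{aligned}$$

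**Lemma 5.8.** *Consider $p$ problems with target $t$ and images $\mathcal Y_1,\dots,\mathcal Y_p$. If one vector $\ell$ is the criterion vector of an $(\eta,\xi)$-solution of each of them, then*

$$(1-\eta)(1-p\zeta)\leqslant1-s-\frac{(p-2)s}{\xi}.$$

*Proof.* The point $(1-p\zeta,\zeta,\dots,\zeta)^T$ belongs to $\mathcal Y_1$. So the first problem has $\theta^*\geqslant1-p\zeta$, and $\ell_1\geqslant(1-\eta)(1-p\zeta)$. For $p=2$ the assertion now follows from $\ell\in\mathcal Y_2$.

Let $p\geqslant3$. The constraint $\mathbf 1^Ty\leqslant2$ is then redundant, since $\mathbf 1^Ty\leqslant h_2(y)+h_3(y)$. Choose $a\geqslant2$ with $\ell_a=\min_{j\geqslant2}\ell_j$. Let $\hat y$ be a nondominated point of $\mathcal Y_a$ with $\ell\leqq\hat y\leqq(1+\xi)\ell$.

The function $h_a$ does not involve the $a$th coordinate. As this coordinate of $\hat y$ cannot be raised, $h_i(\hat y)=1$ for some $i\geqslant2$ with $i\neq a$. Therefore $\hat y_a-\hat y_i=h_i(\hat y)-h_a(\hat y)\geqslant s$, and

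$$(1+\xi)\ell_a\geqslant\hat y_a\geqslant\ell_i+s\geqslant\ell_a+s.$$

Consequently $\ell_j\geqslant s/\xi$ for every $j\geqslant2$. Now $h_a(\ell)\leqslant1-s$ gives $\ell_1\leqslant1-s-(p-2)s/\xi$. □

**Theorem 5.9.** *Suppose that a deterministic ball test method returns an $(\eta,\xi)$-solution for every problem with $p$ objectives, every target, and relative tolerance $\delta$. Then*

$$\eta\geqslant\delta+\frac{(p-2)\delta}{\xi}.$$

*This holds even if $B(c,r)$ is a largest ball in $\mathcal X$ and each test reports an exact ball center and its radius whenever that radius is at least $\epsilon$.*

*Proof.* Let $M$ be large, $\zeta=1/M$, and $W=\sqrt{M^2+p-1}$. Use variables $x=(y,u)\in\mathbb R^p\times\mathbb R$ with $Cx=y$, and put

$$\mathcal X_1=\{(y,u)\mid y\geqq\zeta\mathbf 1,\ \mathbf 1^Ty\leqslant2,\ h_i(y)+M|u|\leqslant1\ (i=2,\dots,p)\}.$$

The ball $B((y,u),\rho)$ lies in $\mathcal X_1$ exactly when

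$$y\geqq(\zeta+\rho)\mathbf 1,\qquad\mathbf 1^Ty+\sqrt p\,\rho\leqslant2,\qquad h_i(y)+M|u|+W\rho\leqslant1\quad(i=2,\dots,p).$$

For large $M$, the largest radius is therefore $r=(1-(p-1)\zeta)/(W+p-1)$. Let $\epsilon=\delta r$ and $s=(W-\sqrt{p-1})\epsilon$. Then $s\to\delta$ as $M\to\infty$.

On any ball of radius $\rho\geqslant\epsilon$ in $\mathcal X_1$ we have $h_i\leqslant1-W\rho+\sqrt{p-1}\,\rho\leqslant1-s$. Hence the polytopes

$$\mathcal X_a=\{(y,u)\in\mathcal X_1\mid h_a(y)\leqslant1-s\},\qquad a=2,\dots,p,$$

contain exactly the same balls of radius at least $\epsilon$ as $\mathcal X_1$. In particular, the same $c,r,R$ serve for all $p$ problems.

Answer a test by thin if no ball of radius $\epsilon$ fits. Otherwise report a largest ball, selected by a fixed rule. These answers are identical for the $p$ problems, and so is the output. Since $C(\mathcal X_a)=\mathcal Y_a$ for $a=1,\dots,p$, Lemma 5.8 applies. Letting $M\to\infty$ completes the proof. □

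**Corollary 5.10.** *Let $p\geqslant2$ and $0<\delta\leqslant1/(16p)$. Let $\omega^*(p,\delta)$ be the infimum of the errors that deterministic ball test methods can guarantee over all problems and targets. Then*

$$\max\left\{\delta,\sqrt{(p-2)\delta}\right\}\ \leqslant\ \omega^*(p,\delta)\ \leqslant\ \sqrt{(p-2)\delta}+(p+2)\delta.$$

*Proof.* For the lower bound take $\eta=\xi$ in Theorem 5.9. For the upper bound take $\tau=\sqrt{(p-2)\delta}+p\delta\leqslant5/16$ in Theorem 5.7. Condition (4.3) holds because $(p-1)(1+\delta)\leqslant p(1-\sigma)$. We obtain

$$\eta\leqslant2\sigma+(1+\delta)\sqrt{(p-2)\delta}\leqslant\sqrt{(p-2)\delta}+3\delta,\qquad\xi=\tau+\frac{\sigma(1+\tau)}{1-\sigma}\leqslant\tau+2\delta.\qquad\square$$

**Remark 5.11.** The square root does not come from requiring $C\hat x\geqq Cx$. If only $Cx/(1+\xi)\leqq C\hat x\leqq(1+\xi)Cx$ is required, the proof of Lemma 5.8 gives $\ell_a\geqslant s/(2\xi)$. Theorem 5.9 then holds with $2\xi$ in place of $\xi$.

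Our last result is not restricted to ball centers. Its lower bound combines Lemma 5.8 with the resisting oracle of Nemirovsky and Yudin [11].

**Theorem 5.12.** *Let $p\geqslant2$, $0<\omega\leqslant1/4$, and $Q=\kappa^2(p-2+\omega)^2/\omega^4$. Consider deterministic methods that receive $C,t,c,r,R$ and access $\mathcal X$ only by separation queries.*

*(a) In every dimension, $290Q$ queries suffice to obtain error at most $\omega$.*

*(b) If $\kappa\geqslant40p$, every method guaranteeing error at most $\omega$ needs more than $Q/256$ queries on some problem with $n=p+\lfloor Q/256\rfloor$ variables. The number of constraints is unrestricted.*

*Proof.* (a) The error bounds of Theorem 5.4 use only the properties of Raise stated in Lemma 4.1. So Algorithm 1 can be run with at most $2\kappa^2/\delta^2+2$ queries. For $p=2$ take $\delta=\omega/8$. For $p\geqslant3$ take $\delta=\omega^2/(4p)$, so that the error is at most $2\sqrt{p\delta}=\omega$. In both cases the count is at most $290Q$, where for $p\geqslant3$ we use $p\leqslant3(p-2)$.

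(b) Put

$$\rho=\frac{4\omega^2}{p-2+\omega}\leqslant1,\quad T=\left\lfloor\frac{\kappa^2}{16\rho^2}\right\rfloor=\left\lfloor\frac Q{256}\right\rfloor,\quad s=\frac{\rho}{2+\rho},\quad L=3p(2+\rho),\quad\zeta=\frac{\omega}{9p}.$$

Fix a polytope $P\subseteq\mathbb R^T$ with $B(0,\kappa/4)\subseteq P\subseteq B(0,\kappa/2)$. For signs $v\in\{-1,1\}^T$ let $f(u)=\max\{-\rho,v_1u_1,\dots,v_Tu_T\}$. With $x=(y,u)$ and $Cx=y$, define

$$\mathcal X_1=\{(y,u)\mid u\in P,\ y\geqq L\zeta\mathbf 1,\ \mathbf 1^Ty\leqslant2L,\ h_i(y)+3pf(u)\leqslant6p\ (i=2,\dots,p)\},$$

and $\mathcal X_a=\{(y,u)\in\mathcal X_1\mid h_a(y)\leqslant6p\}$ for $a=2,\dots,p$.

Let $c=(2\cdot\mathbf 1,0)$. On $B(c,1)$ we have $y\geqq\mathbf 1$, $\mathbf 1^Ty\leqslant3p$ and $f(u)\leqslant1$. So this ball lies in all $p$ polytopes. They all lie in $B(c,\kappa)$, since $\|y-2\cdot\mathbf 1\|_2\leqslant20p\leqslant\kappa/2$ and $\|u\|_2\leqslant\kappa/2$. The minimum $-\rho$ of $f$ is attained at $-\rho v\in P$, and $L(1-s)=6p$. Hence $C(\mathcal X_a)=L\mathcal Y_a$ for $a=1,\dots,p$.

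Suppose that the method makes at most $T$ queries. We fix one sign at each query $(y,u)$. Among the indices not yet used, choose $k$ with $|u_k|$ largest, and set $v_k$ so that $v_ku_k=|u_k|$. Whatever the later signs are, $f(u)\geqslant0$, and $f(u)$ is attained at an index whose sign is already fixed.

Thus, if $(y,u)\notin\mathcal X_1$, we can return a violated inequality common to all $p$ polytopes. If $(y,u)\in\mathcal X_1$, then $f(u)\geqslant0$ shows that it belongs to all of them. At the end, fix any remaining signs arbitrarily.

The method has the same output on the $p$ problems. If its error were at most $\omega$ on each, Lemma 5.8, after scaling by $L$, would give

$$1-\frac{10\omega}{9}\leqslant(1-\omega)(1-p\zeta)\leqslant1-\frac{s(p-2+\omega)}{\omega}\leqslant1-\frac{4\omega}{3},$$

where the last step uses $s\geqslant\rho/3$. This is a contradiction. □

## 6. Numerical examples

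The following examples compare the guarantees of different methods. All values are obtained directly from the formulas.

**Example 6.1.** Let $Cx=x$, $\mathcal X=[1,2]\times[1,20]$ and $t=(1,1)^T$. The only efficient solution is $(2,20)^T$. The algorithm of [4] may choose the ball centers $x^k=(2-2^{-k})\mathbf 1$, since its next polytope is then $\{x\in\mathcal X\mid x\geqq x^k\}$. These centers converge to $(2,2)^T$, where the second objective can be multiplied by ten at no cost.

For Algorithm 1 take $c=(1.5,1.5)^T$, $r=0.5$, $R=19$ and $\epsilon=0.0005$. By Theorem 5.4, at most 48 tests produce $x\geqq(1.994,19.94)^T$, whichever centers are returned.

**Example 6.2.** Let $p=2$, $Cx=x$ and $t=(1,1)^T$. Suppose that the augmented function $\min\{y_1,y_2\}+\rho(y_1+y_2)$ is maximized within a factor $1-\delta$. The coefficient $\rho>0$ is chosen in advance and may depend on $\delta$. Put $d=\min\{1,\delta/\rho\}$ and $d'=\min\{1,\rho\}/3$.

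On $[\frac12,1]\times[\frac12,2]$, the point $(1,2-d)^T$ is an admissible answer, and it requires $\xi\geqslant d/2$. On the triangle with vertices $(\frac12,\frac12)^T$, $(1,1)^T$ and $(1-d',2)^T$, the last vertex is an exact maximizer, and it requires $\eta\geqslant d'$. So no choice of $\rho$ guarantees an error below $\max\{d/2,d'\}\geqslant\sqrt{\delta/6}$. Algorithm 1 guarantees $3\delta$.

**Example 6.3.** Table 1 evaluates Theorem 5.4 and Corollary 5.10.

Table 1. Worst-case error bounds for $\delta=10^{-6}$.

| $p$ | Lower bound | Algorithm 2 | Algorithm 1 |
|---|---|---|---|
| 2 | $10^{-6}$ | $4\times10^{-6}$ | $3\times10^{-6}$ |
| 3 | $10^{-3}$ | $1.005\times10^{-3}$ | $1.427\times10^{-3}$ |
| 6 | $2\times10^{-3}$ | $2.008\times10^{-3}$ | $2.261\times10^{-3}$ |
| 11 | $3\times10^{-3}$ | $3.013\times10^{-3}$ | $3.207\times10^{-3}$ |

## 7. Conclusion

For positive objectives on a polytope with nonempty interior, ball centers can lead to an efficient solution at the best target level for every target. At a small relative tolerance $\delta$, the best error of a deterministic ball test method is of order $\delta$ for two objectives and is asymptotic to $\sqrt{(p-2)\delta}$ for $p\geqslant3$. Correspondingly, a third objective raises the exponent of the deterministic query complexity in high dimension from two to four.

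Algorithm 1 attains the optimal order with logarithmically many tests. The optimal leading constant is attained here only by Algorithm 2, and we do not know whether it can be reached in time polynomial in $p$ and $\log(1/\delta)$. Lower bounds for randomized methods are another subject for further research.
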